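\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\tw}{\widetilde w}
\newcommand{\tW}{\widetilde W}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde E}
\begin{document}

\noindent{\Large A Square-Root Law for Reverse Causation in Studies of Gradual Weight Control}

\bigskip

\noindent Running Head: Reverse Causation

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Imagine that a cohort of young adults had been made to gain slightly less weight each month, until death or the diagnosis of a serious disease. Can their mortality be learned from $K$ months of observational data when undiagnosed disease itself changes weight? Robins' solutions to this problem of reverse causation require a structural nested model or a long minimal latent period. We use neither, and we place no limit on the strength of the confounding. We assume that (i) there is no unmeasured confounding among the healthy, (ii) an undiagnosed ill subject always has at least an even chance of diagnosis or death within $\zeta$ months, and (iii) the diet is gradual: given the full past, it alters the probability of each monthly weight change by a factor of at most $e^{\eta}$, with $\eta\le1$. We prove that, for any outcome in $[0,1]$, the bias of the ordinary g-formula is at most an absolute constant times
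\[
\min\Big\{1,\ \eta\zeta,\ \eta\sqrt{\zeta\log(eK/\zeta)}\Big\},
\]
and that no method has a worst-case error of smaller order. Suppose further that illness always surfaces within $\zeta$ months, the observed monthly hazard is $O(1/K)$, $\zeta/K$ is small and $\eta\sqrt\zeta$ is bounded. We then give closed-form bounds on disease-free survival, valid up to an error $O(\eta\zeta/\sqrt K)$. For diets that tilt the odds of weight gain, they are sharp to the same accuracy. Diets that forbid all weight gain are not gradual and are not covered.

\section{Introduction}

Imagine that every member of a cohort of young adults had been made, month after month, to gain half an ounce less than he otherwise would. The diet ends if he is diagnosed with a serious disease. In any one month it is lost in the ordinary variation of body weight, but over thirty years it withholds about eleven pounds. What would it have done to the cohort's mortality?

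Robins \cite{R08} described three obstacles to answering such questions from medical records: (i) measured confounders that are affected by earlier weight, (ii) undiagnosed disease that changes both weight and survival, which is called reverse causation, and (iii) recognizable subgroups, such as diagnosed patients, in whom confounding cannot be controlled. The g-formula \cite{R86} handles (i), and switching the diet off in the affected subgroups avoids (iii). The hard obstacle is (ii).

Robins' idea was to bound the \emph{duration} of undiagnosed illness by $\zeta$ months and to leave its effect on weight unrestricted. For a diet forbidding any gain over baseline, he showed how g-estimation of a structural nested model can exploit this bound. He also showed that the effect is not nonparametrically identified, so that the estimate rests on an extrapolation which the data cannot check. His alternative, a lagged g-formula, requires that weight have no effect on diagnosis or death for more than $\zeta$ months. Lagging has since been used as a sensitivity analysis \cite{Dan}, and the underlying comparability assumption has been studied as selective ignorability \cite{JYF}. This work leaves open how much a limit on the duration of illness tells us by itself.

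General sensitivity analyses do not settle that question. Most limit the strength of confounding at each time \cite{Nam,Tan,SBK}, and even weak confounding can compound exponentially over follow-up \cite{Nam}. Bonvini and Kennedy \cite{BK} limit the fraction of confounded subjects, for a single exposure. Alvarez and Ferrando \cite{AF} allow any strength, for confounders that last one period. Undiagnosed disease can be both strong and long-lasting.

We answer the question for gradual diets, those that change monthly probabilities by a factor of at most $e^\eta$. Over $K$ months such a diet can have an effect of order $\min(1,\eta\sqrt K)$. We show that, if the healthy are free of unmeasured confounding, the uncertainty due to reverse causation is at most of order $\eta\sqrt{\zeta\log(eK/\zeta)}$. The ordinary g-formula achieves this accuracy without using $\zeta$, and $\zeta$ need only bound the median remaining time to diagnosis. The effect of a slow and sustained change in weight is therefore approximately identified when illness is short relative to follow-up. To our knowledge this is the first bound on reverse causation bias that allows arbitrary confounding strength, uses no causal model of the effect, and is of optimal order.

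Section 2 gives the assumptions and an informal explanation. In Section 3.1 we state the bound and its optimality. In Section 3.2 we add a hard limit on the duration of illness and a bound on the hazard, and obtain explicit approximate bounds on disease-free survival. These show that the uncertainty is present even when every lagged analysis gives the same answer. Section 3.3 examines two possible objections, and Section 4 lists limitations. The proofs are in Appendices 1--3.

\section{The overall effect of a gradual diet}

\subsection{The Data}

In month $m$, recorded covariates $L_m$ and unrecorded variables $U_m$ are generated first, followed by the change in weight $A_m$. A subject's full data are
\[
(L_0,U_0),A_0,\ldots,A_{K-1},(L_K,U_K),
\]
with values in standard Borel spaces and law $P$. The recorded history is $H_m=(L_0,A_0,\ldots,A_{m-1},L_m)$. Put
\[
\F_m=\sigma(H_m),\qquad \F_m^+=\sigma(H_m,A_m),\qquad \G_m=\sigma(H_m,U_0,\ldots,U_m).
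\]
The \emph{observed law} is the law of $H_K$. The utility $Y\in[0,1]$ is any function of $H_K$, for example an indicator of survival or rescaled years of life.

Let $X\in\{1,\ldots,K,\infty\}$ be the time of diagnosis or death, whichever is first, with $X=\infty$ if neither occurs during follow-up. Let $S\le X$ be the time of onset of illness, with values in $\{0,\ldots,K,\infty\}$. A sudden death has $S=X$. We require $\{X\le m\}\in\F_m$ and $\{S\le m\}\in\G_m$. The indicator of undiagnosed illness is
\[
I_m=1(S\le m<X).
\]

The $U_m$ include all unrecorded common causes. Thus a diet changes the conditional law $\pi_m$ of $A_m$ given $\G_m$ and leaves the other conditional laws as they are. By a \emph{model} we mean a choice of $P$ and $S$, interpreted in this way.

\subsection{Confounding by Undiagnosed Disease}

Fix an integer $\zeta$ with $1\le\zeta\le K$.

\textbf{Realistic Comparability (RC) Assumption:} On $\{S>m\}$, the law $\pi_m$ depends only on $H_m$.

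\textbf{Clinical Detection (CD) Assumption:} For $m\le K-\zeta$, $S\le m$ implies $X\le m+\zeta$.

\textbf{Weak Clinical Detection (WCD) Assumption:} For $m\le K-\zeta$, $P(X\le m+\zeta\mid\G_m)\ge1/2$ on $\{I_m=1\}$.

RC and CD are structural versions of the assumptions that Robins \cite{R08} states for counterfactuals. WCD is weaker than CD. It holds, for example, when the ill are detected at a constant monthly rate with median delay $\zeta$. None of the three restricts how illness affects weight or how weight affects the onset of illness. Confounding after diagnosis is arbitrary.

\subsection{Gradual Dietary Interventions}

Every diet $g$ that we consider is switched off in months $m\ge X$. It may also be switched off in subgroups determined by $H_m$, and RC is then not needed in those subgroups. There are two types.

\textbf{Natural-value diet:} The change $a$ that the subject would have made is replaced by $g_m(a,H_m)$ \cite{YHR,DWHS}. Let $v_m$ be the density of the resulting law with respect to $\pi_m$, evaluated at $A_m$.

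\textbf{Tilt:} The law $\pi_m$ is multiplied by a known positive function $v_m=v_m(H_m,A_m)$ and renormalized. This is Kennedy's incremental intervention \cite{Ken}, applied here to the subject's true propensity.

Put $v_m=1$ when the diet is off.

\textbf{Definition:} For $0<\eta\le1$, a diet of either type is \emph{$\eta$-gradual} if every $v_m$ exists and lies in $[e^{-\eta},e^{\eta}]$.

For a tilt this condition is under the analyst's control. For a natural-value diet it is a positivity assumption. The diet $a\mapsto a-\delta$ of the Introduction satisfies it with $\eta=\delta/\sigma\le 1$ whenever the log density of $\pi_m$ is Lipschitz with constant $1/\sigma$. This holds if $A_m$ is an arbitrary quantity plus independent Laplace or logistic variation of scale $\sigma$. Illness may still cause weight loss of any size.

Define
\begin{equation}\label{weights}
w_m=\frac{v_m}{E[v_m\mid\G_m]},\qquad \tw_m=\frac{E[v_m\mid\F_m^+]}{E[v_m\mid\F_m]}.
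\end{equation}
Write $W_{a,b}=\prod_{a\le m<b}w_m$ and $W_b=W_{0,b}$, and define $\tW_{a,b}$ and $\tW_b$ likewise. The law of the full data under the diet is $dP^g=W_K\,dP$. Our parameter is $E[Y^g]=E[W_KY]$.

The weight $\tw_m$ is the one obtained by applying the diet to the observed law of $A_m$ given $H_m$. For a tilt this is immediate. For a natural-value diet it follows from
\[
E[v_m1(A_m\in\cdot\,)\mid\F_m]=P\{g_m(A_m,H_m)\in\cdot\mid\F_m\}.
\]
Hence $d\tP=\tW_K\,dP$, restricted to $\F_K$, depends only on the observed law. The mean $\tE[Y]=E[\tW_KY]$ is the ordinary g-formula, written in its inverse probability weighted form. It ignores reverse causation.

\subsection{A Simplified Description of the Argument}

This subsection is informal. The numbers $w_m-1$ have conditional mean zero and are of order $\eta$. Over $\zeta$ consecutive months they therefore add up to about $\eta\sqrt\zeta$. This limits the damage done by giving an ill subject the wrong weights.

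The healthy also receive wrong weights, and they do so in all $K$ months, because the observed propensity mixes them with the ill. These errors need not cancel over time. However, $\tw_m-1$ averages to zero over the healthy and the ill together. A systematic error among the healthy must therefore be balanced by an opposite error among the ill. The total over $K$ months can then be rewritten as a sum of mean-zero terms over the months of illness alone, and each subject has only one such spell. A logarithm appears because illness might select the most extreme of the $K/\zeta$ available windows.

\section{What can be learned about the effect}

\subsection{Case 1: An arbitrary observed law}

Put
\[
\beta=\min\Big\{1,\ \eta\zeta,\ \eta\sqrt{\zeta\log(eK/\zeta)}\Big\}.
\]

\textbf{Theorem 1:} \emph{There is an absolute constant $C$ such that, under RC and WCD, every $\eta$-gradual diet satisfies $E|W_K-\tW_K|\le C\beta$. In particular, for every utility $Y\in[0,1]$,}
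\[
\big|E[Y^g]-\tE[Y]\big|\le C\beta .
\]

No Markov, smoothness or rare-disease condition is imposed, and $C$ does not depend on the number of covariates. The next statement follows by the triangle inequality.

\textbf{Corollary 1:} \emph{Two models that have the same observed law and satisfy the hypotheses of Theorem 1 give values of $E[Y^g]$ within $2C\beta$ of each other. Under RC and WCD, a diet that maximizes the g-formula over a class of $\eta$-gradual diets is within $2C\beta$ of optimal in that class.}

Thus extrapolation, by any model that fits the observed law and respects the assumptions, can move the answer only by $O(\beta)$. That much uncertainty cannot be avoided.

\textbf{Theorem 2:} \emph{There is an absolute constant $c>0$ with the following property. For all $1\le\zeta\le K$ and $0<\eta\le1$, there are two models with the same observed law, both satisfying RC and CD, in which the diet $a\mapsto a-\eta/2$ is $\eta$-gradual. In one, weight has no effect on $X$. In the other, the diet lowers the probability of $X>K$ by at least $c\beta$. The same holds for an $\eta$-gradual tilt.}

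At every sample size, therefore, any estimator has mean absolute error at least $c\beta/2$ in one of the two models. Neither lagging nor g-estimation improves on the worst-case order of the ordinary g-formula.

\subsection{Case 2: A bounded hazard}

For a given observed law we would like to know which answers are compatible with it. Let
\[
\lambda_m=P(X=m+1\mid\F_m^+)
\]
be the observed hazard. For nonnegative $\F_m^+$-measurable multipliers $\rho=(\rho_m)$, define
\begin{equation}\label{F}
F_t(\rho)=\tE\Big[1(X>t)\prod_{m<t}(1-\lambda_m)^{\rho_m-1}\Big].
\end{equation}
This is the g-formula for disease-free survival to month $t$, with each monthly survival probability $1-\lambda_m$ raised to the power $\rho_m$. The choice $\rho\equiv1$ gives the ordinary g-formula. Put $a(m)=\max(0,m+1-\zeta)$ and
\begin{equation}\label{rho}
\rho_m^+=\max_{a(m)\le s\le m+1}\frac{\tW_s}{\tW_{m+1}},\qquad
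\rho_m^-=\min_{a(m)\le s\le m+1}\frac{\tW_s}{\tW_{m+1}}.
\end{equation}
These are the running extremes of a subject's own weights over the last $\zeta$ months, relative to his current weight. They are determined by the observed law and his record.

\textbf{Theorem 3:} \emph{Fix positive constants $\alpha_0$ and $\Lambda$. Let the diet be $\eta$-gradual, and suppose that}
\[
\eta\sqrt\zeta\le\alpha_0,\qquad \lambda_m\le\Lambda/K\ \text{ for all }m,\qquad \Lambda\zeta/K\le1/2.
\]
\emph{There is a constant $C$, depending only on $\alpha_0$ and $\Lambda$, such that the following hold with $\Delta=C\eta\zeta/\sqrt K$ for all $t\le K-\zeta$.}

\emph{(i) Under RC and CD,}
\[
F_t(\rho^+)-\Delta\ \le\ P^g(X>t)\ \le\ F_t(\rho^-)+\Delta .
\]

\emph{(ii) If the diet is a tilt, every point of $[F_t(\rho^+),F_t(\rho^-)]$ is within $\Delta$ of $P^g(X>t)$ in some model that satisfies RC and CD and has the given observed law. For each endpoint, one model serves for all $t$.}

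For a tilt, the identified set is therefore within Hausdorff distance $\Delta$ of an interval computed from two runs of the g-formula. The extreme models date each subject's onset at the time, within $\zeta$ months of his event, when $\tW_s$ was largest or smallest.

\textbf{Corollary 2:} \emph{Under the hypotheses of Theorem 3, the interval has length at most $C\eta\sqrt\zeta$. Suppose also that $\zeta\le K/4$, that $t\ge K/2$, and that for some $\kappa>0$ we have $\lambda_m\ge\kappa/K$ and $\mathrm{var}(\tw_m\mid\F_m)\ge\kappa\eta^2$ on $\{X>m\}$ for all $m$. Then the length is at least $c\eta\sqrt\zeta$, where $c>0$ depends only on $\alpha_0,\Lambda,\kappa$.}

In this setting $\Delta$ is smaller than the length of the interval by a factor of order $\sqrt{\zeta/K}$. For tilts and small $\zeta/K$, the identified set thus has width of exact order $\eta\sqrt\zeta$ at \emph{every} such observed law.

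\textbf{An Instance with No Association:} Let the $A_m$ be independent and equal to $\pm1$ pound with equal probability. Let $X$ be independent of them, with constant hazard $\Lambda/K$, and let nothing else be recorded. Consider the tilt $v_m=e^{-\eta A_m}$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\textbf{Corollary 3:} \emph{In this instance fix $\Lambda$, and let $\zeta\to\infty$, $\zeta/K\to0$, $\eta\sqrt\zeta\to\alpha\in(0,\infty)$ and $t/K\to\tau\in(0,1)$. The identified set for $P^g(X>t)$ under RC and CD converges to $\{e^{-h\Lambda\tau}:h_-\le h\le h_+\}$, where}
\[
h_\pm=(2+\alpha^2/2)\,\Phi(\pm\alpha/2)\pm\alpha\,\phi(\alpha/2).
\]

For small $\alpha$, the hazard ratio $h$ ranges over about $1\pm\alpha\sqrt{2/\pi}$. Take $\eta=1/36$, which withholds about ten pounds in thirty years. The limiting formula gives $0.90\le h\le1.11$ for $\zeta=24$ and $0.83\le h\le1.20$ for $\zeta=72$. Yet the g-formula with any fixed lag reports exactly no effect. Agreement across lags therefore does not rule out bias of this size.

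\subsection{Is the Bias Small for a Trivial Reason?}

\textbf{Is the effect itself negligible?} It need not be. Take $\eta=1/\sqrt K$. The unconfounded model of Appendix 2, built with a single block of length $K$, has an effect bounded away from zero. It satisfies CD for every $\zeta$, since $S=X$. For this $\eta$, Theorem 1 bounds the bias in every model by $C\sqrt{(\zeta/K)\log(eK/\zeta)}$, which tends to zero with $\zeta/K$.

\textbf{Is it enough that few person-months are confounded?} No. At the end of Appendix 2 we give a model satisfying RC in which the expected number of months of undiagnosed illness is one, $\eta\to0$, and weight has no effect. The bias of the g-formula nevertheless tends to one. A rare and long illness can resemble the diet so closely that the g-formula treats nearly all dieters as ill. Hence WCD cannot be replaced by a bound on the proportion of confounded person-time.

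\section{Limitations}

The strict diet of \cite{R08} is not gradual. Our results do not remove its dependence on extrapolation, and Theorem 2 shows that no uniform guarantee tending to zero is possible once $\eta\sqrt\zeta$ is of order one.

We have not optimized the constants. Theorem 1 determines an order of magnitude and does not supply a useful numerical interval for a particular cohort. Theorem 3 supplies numbers, but its error is guaranteed to be relatively small only as $\zeta/K\to0$. It concerns disease-free survival, and we prove its sharpness only for tilts.

Finally, the results concern identification. The g-formula must still be estimated, for example as in \cite{DWHS,Ken}, and the weights become highly variable when $\eta^2K$ is large. We have also assumed that weight is recorded without error.

\section{Appendix 1: Proof of Theorem 1}

\subsection{Preliminaries}

Put $\alpha=\eta\sqrt\zeta$. The positive constants $C$ and $c$ may change from line to line. They are absolute in Appendices 1 and 2, and may depend on the constants of Section 3.2 in Appendix 3.

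Let $u_m=E[I_m\mid\F_m]$ and $u_m^+=E[I_m\mid\F_m^+]$. Tracking an unobserved time through such conditional probabilities is a device from the theory of enlargement of filtrations \cite{Jeu}.

By RC there are an $\F_m^+$-measurable $v_m^0$ and an $\F_m$-measurable $c_m^0$, both in $[e^{-\eta},e^\eta]$, such that $v_m=v_m^0$ and $E[v_m\mid\G_m]=c_m^0$ on $\{I_m=0\}$. Both equal one when the diet is off. The weight for a healthy subject is $w_m^0=v_m^0/c_m^0$. Each of $w_m,\tw_m,w_m^0$ lies in $[e^{-2\eta},e^{2\eta}]$. Since
\[
\big|E[v_m\mid\F_m^+]-v_m^0\big|\le C\eta u_m^+,\qquad \big|E[v_m\mid\F_m]-c_m^0\big|\le C\eta u_m,
\]
Eq.~(\ref{weights}) gives
\begin{equation}\label{close}
|\tw_m-w_m^0|\le C\eta(u_m+u_m^+),\qquad |\tw_m-w_m|\le C\eta(I_m+u_m+u_m^+).
\end{equation}

Say that $Z$ has \emph{size} $h$ if $E\exp\{Z^2/(Ch^2)\}\le C$, under the measure and conditioning in force. Then $\|Z\|_k\le Ch$ for each fixed $k$. If $h$ is bounded, also $\|e^{|Z|}-1\|_k\le Ch$. For $\ell\ge1$ and any event $B$, the Markov and Cauchy--Schwarz inequalities give
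\begin{equation}\label{tail}
P(|Z|>Ch\sqrt\ell)\le e^{-2\ell},\qquad E[|Z|1_B]\le Ch\sqrt\ell\,\{P(B)+e^{-\ell}\}.
\end{equation}
By convexity, a sum of $n$ variables of size $h$ has size $nh$. By the maximal Azuma--Hoeffding inequality, the largest absolute partial sum of $n$ martingale differences bounded by $h$ has size $h\sqrt n$.

The first lemma is a standard calculation, familiar from composition in differential privacy \cite{DRV}.

\textbf{Lemma A1:} \emph{Suppose $\alpha$ is bounded. Conditionally on $\F_a$, the maximum of $|\log\tW_{s,t}|$ over $a\le s\le t\le\min(a+2\zeta,K)$ has size $\alpha$ under both $P$ and $\tP$. The same holds for $W$ under $P$.}

\textbf{Proof:} Under $P$, the $w_m-1$ are martingale differences for $(\G_m)$, and the $\tw_m-1$ are martingale differences for $(\F_m)$. Under $\tP$, the $1-1/\tw_m$ are martingale differences for $(\F_m)$. Each is bounded by $C\eta$ and differs from the corresponding log weight by at most $C\eta^2$. These differences total at most $C\alpha^2\le C\alpha$. $\square$

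\subsection{One Block}

\textbf{Lemma A2:} \emph{Assume RC, and let $\ell\ge1$ with $\alpha\sqrt\ell\le1$. Let $0\le a<b\le K$ with $b-a\le\zeta$. Let $B$ be the event that $I_m=1$ for some $a\le m<b$, and put $p=P(B\mid\F_a)$. Then}
\[
E\big[\,|W_{a,b}-\tW_{a,b}|\ \big|\ \F_a\big]\le C\theta,\qquad \theta=\alpha\sqrt\ell\,(p+e^{-\ell}).
\]

\textbf{Proof:} All expectations are conditional on $\F_a$, and sums run over $a\le m<b$.

\emph{Step 1: Reduction to a sum.} Put $\Omega=|\log W_{a,b}|+|\log\tW_{a,b}|$. Then
\[
|W_{a,b}-\tW_{a,b}|\le e^\Omega\,|\log W_{a,b}-\log\tW_{a,b}|\le\Omega e^\Omega .
\]
By Lemma A1 and (\ref{tail}), $\Omega\le C\alpha\sqrt\ell\le C$ outside an event of probability $e^{-2\ell}$. By Cauchy--Schwarz, that event contributes at most $C\alpha e^{-\ell}$. Next,
\[
|\log w_m-\log\tw_m-(w_m-\tw_m)|\le C\eta|w_m-\tw_m|.
\]
By (\ref{close}), the sum of the right sides has mean at most $C\alpha^2p\le C\theta$. It therefore suffices to bound by $C\theta$ the mean absolute value of
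\begin{equation}\label{split}
\sum(w_m-\tw_m)=\sum I_m(w_m-1)-\sum I_m(\tw_m-1)+\sum e_m,
\end{equation}
where $e_m=(1-I_m)(w_m-\tw_m)$.

\emph{Step 2: The months of illness.} Let $\xi_m$ be martingale differences, for either filtration, bounded by $C\eta$. Let $M^*$ be their largest absolute partial sum. The months with $I_m=1$ form an interval, so $|\sum I_m\xi_m|\le2M^*1_B$. By (\ref{tail}),
\begin{equation}\label{window}
E\Big|\sum I_m\xi_m\Big|\le C\theta .
\end{equation}
This bounds the first two sums on the right of (\ref{split}).

\emph{Step 3: The systematic error among the healthy.} Put $d_m=E[e_m\mid\G_m]$. By RC, $d_m=1(S>m)f_m$ for some $\F_m$-measurable $f_m$. Let $s_m$ be the sign of $f_m$. Then $E|d_m|=E[s_me_m]$. Also
\[
E[s_m(1-I_m)(w_m-1)]=0,\qquad E[s_m(\tw_m-1)]=0 .
\]
Together these give the balance identity described in Section 2.4:
\[
\sum E|d_m|=E\sum I_m\,s_m(\tw_m-1).
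\]
The $s_m(\tw_m-1)$ are martingale differences for $(\F_m)$. Hence (\ref{window}) gives $\sum E|d_m|\le C\theta$.

\emph{Step 4: The random error among the healthy.} Davis' inequality \cite{Dav} states that martingale differences satisfy $E|\sum\xi_m|\le CE(\sum\xi_m^2)^{1/2}$. Thus
\[
E\Big|\sum(e_m-d_m)\Big|\le CE\Big(\sum e_m^2\Big)^{1/2}+C\sum E|d_m| .
\]
Let $N^*$ be the maximum of the martingale $P(B\mid\cdot)$ along $\F_a,\F_a^+,\ldots,\F_b$. By Doob's inequality,
\[
EN^*\le\int_0^1\min(1,p/x)\,dx=p\log(e/p).
\]
We have $u_m,u_m^+\le N^*$ and $E\sum(u_m+u_m^+)\le2\zeta p$. By (\ref{close}), $|e_m|\le C\eta(u_m+u_m^+)$. Cauchy--Schwarz now gives
\[
E\Big(\sum e_m^2\Big)^{1/2}\le C\eta\,E\Big\{N^*\sum(u_m+u_m^+)\Big\}^{1/2}\le C\alpha\,p\sqrt{\log(e/p)} .
\]
The function $p\sqrt{\log(e/p)}$ is increasing on $[0,1]$, so it is at most $\sqrt{2\ell}\max(p,e^{-\ell})$. With Step 3, this gives $E|\sum e_m|\le C\theta$. $\square$

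\subsection{Joining the Blocks}

The bound $E|W_K-\tW_K|\le2$ is trivial. For any $0=a_0<\cdots<a_n=K$,
\[
W_K-\tW_K=\sum_{j<n}\tW_{a_j}\,(W_{a_j,a_{j+1}}-\tW_{a_j,a_{j+1}})\,W_{a_{j+1},K}.
\]
The last factor has mean one given $\G_{a_{j+1}}$, and the first is $\F_{a_j}$-measurable. Therefore
\begin{equation}\label{tele}
E|W_K-\tW_K|\le\sum_{j<n}\tE\Big\{E\big[\,|W_{a_j,a_{j+1}}-\tW_{a_j,a_{j+1}}|\ \big|\ \F_{a_j}\big]\Big\}.
\end{equation}

\emph{The square-root bound.} Put $\ell=\log(eK/\zeta)$. We may assume $\alpha\sqrt\ell\le1$. Take $a_j=\min(j\zeta,K)$, so that $n\le e^\ell$. Let $p_j$ be the probability $p$ of Lemma A2 for block $j$. Then (\ref{tele}) is at most
\[
C\alpha\sqrt\ell\,\Big(1+\sum_j\tE p_j\Big).
\]
All but at most two blocks have $a_j+2\zeta\le K$. For these put $D_j=\{a_j<X\le a_j+2\zeta\}$. Applying WCD at the first month of illness in the block gives $p_j\le2P(D_j\mid\F_{a_j})$. By Lemma A1 and (\ref{tail}), $\tW_{a_j,a_j+2\zeta}\ge c$ outside an event of conditional $P$-probability $e^{-2\ell}$. Hence
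\[
p_j\le C\tP(D_j\mid\F_{a_j})+2e^{-2\ell}.
\]
At most two of the $D_j$ can occur together, so $\sum_j\tE p_j\le C$.

\emph{The bound $C\eta\zeta$.} We may assume $\eta\zeta\le1$. Take blocks of one month. By (\ref{close}), (\ref{tele}) is at most $C\eta\sum_m\tE u_m$. For $m\le K-\zeta$, WCD and $\tW_{m,m+\zeta}\ge e^{-2}$ give
\[
u_m\le2e^2\,\tP(m<X\le m+\zeta\mid\F_m).
\]
Thus $\sum_m\tE u_m\le(2e^2+1)\zeta$. This proves Theorem 1. $\square$

\section{Appendix 2: Proof of Theorem 2}

\textbf{Lemma A3:} \emph{Given an observed law, let $S$ be any integer-valued, possibly randomized, function of $H_K$ with $\max(0,X-\zeta)\le S\le X$, where $S=\infty$ if $X=\infty$. Setting $U_m=1(S\le m)$ gives a model with that observed law which satisfies RC and CD.}

\textbf{Proof:} Factor the joint law into successive conditional laws in temporal order. On $\{S>m\}$ we have $U_0=\cdots=U_m=0$, so $\pi_m$ is a function of $H_m$ there. CD holds by construction. $\square$

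\emph{The observed law.} Put $r=\min\{\zeta,\log(eK/\zeta)\}$, so that $r\ge1$ and $\beta=\min(1,\eta\sqrt{r\zeta})$. Let $Z_0,\ldots,Z_\zeta$ be independent standard logistic variables, and put
\[
\psi(y)=-\log P(Z_0+\cdots+Z_\zeta\ge y).
\]
Convolution and integration preserve log-concavity, so $\psi$ is convex. It is increasing, with $\psi(0)=\log2$. Choose $x>0$ with $\psi(x)=r$. For $0<s\le1/2$ we have $Ee^{sZ_0}=\pi s/\sin(\pi s)\le e^{2s^2}$. Chernoff's bound gives $r\ge sx-4s^2\zeta$, and the choice $s=\frac12\sqrt{r/\zeta}$ yields
\begin{equation}\label{x}
x\le4\sqrt{r\zeta}.
\end{equation}
Put $p=e^{-r}$ and $n=\lfloor e^{r-1}\rfloor$. Then $n\zeta\le K$ and $1/(2e)\le np\le1/e$.

Let the $A_m$ be independent standard logistic variables. For $1\le j\le n$, let $T_j$ be their sum over the block $(j-1)\zeta\le m<j\zeta$. A subject with no earlier event is diagnosed at time $j\zeta$ with probability
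\[
f(T_j)=1/(1+e^{T_j+x}).
\]
There are no other events, and $L_m$ records only event status. Note that $Ef(T_j-y)=e^{-\psi(x-y)}$. In particular $Ef(T_j)=p$. Put $\delta=\eta/2$.

\emph{The confounded model.} Take $S=X-\zeta$ in Lemma A3. At the start of each of the $n$ blocks, a healthy subject falls ill with probability $p$, whatever his past. He is diagnosed exactly $\zeta$ months later. Weight has no effect on $X$, and $P^g(X>K)=(1-p)^n$.

Within block $j$ and before diagnosis, the density of $\pi_m$ at $a$ is proportional to the logistic density times $E[f(T_j)\mid H_m,A_m=a]$ for the ill. For the healthy, $1-f$ replaces $f$. The logarithms of $f$, of $1-f$ and of the logistic density are all 1-Lipschitz, and averaging preserves this property. The log density of $\pi_m$ is therefore 2-Lipschitz. After the last block $\pi_m$ is logistic. Hence the shift by $\delta$ is $\eta$-gradual.

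\emph{The unconfounded model.} Take $S=X$. The shift is again $\eta$-gradual, and it changes the risk per block to $p'=e^{-\psi(x-\zeta\delta)}$. By convexity, monotonicity and (\ref{x}),
\[
\psi(x)-\psi(x-\zeta\delta)\ge\min(1,\zeta\delta/x)(r-\log2)\ge0.3\min\big(r,\eta\sqrt{r\zeta}/8\big)\ge\beta/30 .
\]
Thus $p'\ge p(1+\beta/30)$ and $1-p'\le(1-p)(1-p\beta/30)$. It follows that
\[
(1-p)^n-(1-p')^n\ge(1-np)\big(1-e^{-np\beta/30}\big)\ge c\beta .
\]

For a tilt, take $v_m=q(A_m+\delta)/q(A_m)$, where $q$ is the logistic density. It has the same effect as the shift in the unconfounded model, and no effect in the confounded one. $\square$

\textbf{The example of Section 3.3:} Use the confounded model with a single block of length $K$, and take $r=\log K$ and $\eta=K^{-1/3}$. A fraction $1/K$ of subjects is ill for $K$ months, and the true risk under the diet is $1/K$. The argument for (\ref{x}) gives $x\le4\sqrt{K\log K}$, whereas $K\delta=K^{2/3}/2$. By Chebyshev's inequality, the g-formula risk $e^{-\psi(x-K\delta)}$ tends to one.

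\section{Appendix 3: Proofs for Section 3.2}

\subsection{Proof of Theorem 3}

Put $\lambda=\Lambda/K$ and $\epsilon=\lambda\zeta\le1/2$. Let $\|\cdot\|$ be the norm of $L^2(\tP)$. Fix a model satisfying RC and CD. On $\{X=m+1\}$, CD gives $a(m)\le S\le m+1$. Hence
\[
\rho_m=E\big[\tW_S/\tW_{m+1}\ \big|\ \F_m^+,\ X=m+1\big]
\]
lies in $[\rho_m^-,\rho_m^+]$. We put $\rho_m=1$ where $\lambda_m=0$. By Lemma A1, $\|\rho_m-1\|$ and $\|\rho_m^\pm-1\|$ are at most $C\alpha$. We shall prove that
\begin{equation}\label{main}
|P^g(X>t)-F_t(\rho)|\le C\alpha\sqrt\epsilon\qquad(t\le K-\zeta).
\end{equation}

This implies the theorem, because $\alpha\sqrt\epsilon=\eta\zeta\sqrt{\Lambda/K}$. Part (i) follows since $F_t$ is decreasing in $\rho$. For (ii), toss an independent coin with success probability $\nu$. When $X<\infty$, let $S$ be the first maximizer of $\tW_s$ over $\max(0,X-\zeta)\le s\le X$ after a success, and the first minimizer otherwise. Lemma A3 gives a model, and a tilt is gradual in every model. Here $\rho_m=\nu\rho_m^++(1-\nu)\rho_m^-$ wherever $\lambda_m>0$. By dominated convergence, $F_t(\rho)$ covers the whole interval as $\nu$ runs over $[0,1]$.

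To prove (\ref{main}), put
\[
W_t^0=\prod_{j<t}w_j^0,\qquad R_t=W_t^0/\tW_t,\qquad \Pi_t=\prod_{m<t}(1-\lambda_m)^{\rho_m-1}.
\]
Steps 1--3 show that $R_t$ is close to $\Pi_t$. Step 4 deals with subjects who are ill but undiagnosed at $t$. For $a(m)\le j\le m<K$ define, under $P$,
\begin{gather*}
y_{jm}=P(S\le j,\ X=m+1\mid\F_j^+),\qquad \sigma_{jm}^2=\mathrm{var}(y_{jm}\mid\F_j),\\
\gamma_{jm}=E[(\tw_j-1)y_{jm}\mid\F_j].
\end{gather*}
Then $0\le y_{jm}\le\lambda$ and $|\gamma_{jm}|\le C\eta\sigma_{jm}$. For $j\le K-\zeta$, CD gives
\begin{equation}\label{u}
u_j^+=\sum_{m=j}^{j+\zeta-1}y_{jm}\le\epsilon,\qquad u_j\le\epsilon .
\end{equation}

\emph{Step 1: A bound on the variances.} Put $V_m=\eta\sum_{j=a(m)}^m\sigma_{jm}$. We claim that $V_m$ has size $\alpha\lambda$ under $\tP$. Fix $m$, let $z_j=E[y_{jm}\mid\F_j]$ for $j\le m$, and let $z_{m+1}=\lambda$. The events $\{S\le j\}$ increase with $j$, so $E[z_{j+1}\mid\F_j^+]\ge y_{jm}$. By Jensen's inequality,
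\[
\sigma_{jm}^2\le E[z_{j+1}^2\mid\F_j]-z_j^2 .
\]
Summing gives $E[\sum_{j=k}^m\sigma_{jm}^2\mid\F_k]\le\lambda^2$ for $a(m)\le k\le m$. We now use the argument of the energy inequality \cite{Gar}. Expand the $n$th power over ordered indices and condition successively, to get
\[
E\Big[\Big(\sum_j\sigma_{jm}^2\Big)^n\ \Big|\ \F_{a(m)}\Big]\le n!\,\lambda^{2n}.
\]
Since $V_m^2\le\alpha^2\sum_j\sigma_{jm}^2$, it follows that $E[\exp\{V_m^2/(2\alpha^2\lambda^2)\}\mid\F_{a(m)}]\le2$. Lemma A1 gives $E[\tW_{a(m),m}^2\mid\F_{a(m)}]\le C$. By conditional Cauchy--Schwarz, $\tE\exp\{V_m^2/(4\alpha^2\lambda^2)\}\le C$, as claimed. Consequently $V=\sum_{m<K}V_m$ has size $\alpha$ under $\tP$.

\emph{Step 2: Expansion of $\log R_t$.} For $j<t$ let $\xi_j=w_j^0/\tw_j-1$ and $\mu_j=\tE[\xi_j\mid\F_j]$. By (\ref{close}) and (\ref{u}), $|\xi_j|\le C\eta\epsilon$. Since $E[(1-I_j)(w_j^0-1)\mid\G_j]=0$,
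\begin{align*}
\mu_j&=E[w_j^0-\tw_j\mid\F_j]=E[u_j^+(w_j^0-1)\mid\F_j]\\
&=\sum_m\gamma_{jm}+u_j\mu_j+\mathrm{cov}(u_j^+,\,w_j^0-\tw_j\mid\F_j),
\end{align*}
where $m$ runs from $j$ to $j+\zeta-1$. The covariance is at most $C\eta\epsilon\sum_m\sigma_{jm}$ in absolute value, and $u_j\le\epsilon\le1/2$. Solving for $\mu_j$ gives
\[
\Big|\mu_j-\sum_m\gamma_{jm}\Big|\le C\epsilon\eta\sum_m\sigma_{jm}.
\]
Note that $K\eta^2\epsilon^2=\Lambda\alpha^2\epsilon$. The $\tP$-martingale $M_t=\sum_{j<t}(\xi_j-\mu_j)$ therefore has size $\alpha\sqrt\epsilon$, and $\sum_{j<t}\xi_j^2\le C\alpha^2\epsilon$. Put $\Gamma_m=\sum_{j=a(m)}^m\gamma_{jm}$, so that $|\Gamma_m|\le CV_m$. Using $\log(1+\xi_j)=\xi_j+O(\xi_j^2)$ and exchanging the order of summation, we obtain
\begin{equation}\label{exp}
\Big|\log R_t-\sum_{m<t}\Gamma_m\Big|\le|M_t|+C\alpha^2\epsilon+C\epsilon V+C\sum_{t\le m<t+\zeta}V_m .
\end{equation}
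By Step 1, the right side has size $\alpha\sqrt\epsilon$. In particular $\log R_t$ has size $\alpha$, so
\begin{equation}\label{R}
\|R_t\|\le C,\qquad \|R_t-1\|\le C\alpha\qquad(t\le K-\zeta).
\end{equation}

\emph{Step 3: From the months of illness to the month of diagnosis.} Write $a=a(m)$. On $\{X=m+1\}$,
\[
\tW_{a,m+1}-\tW_{a,S}=\sum_{j=a}^m1(S\le j)\,\tW_{a,j}(\tw_j-1).
\]
Multiply by $1(X=m+1)$ and take the $P$-expectation given $\F_a$. The result is
\[
\tE[\lambda_m(1-\rho_m)\mid\F_a]=\tE[\Gamma_m\mid\F_a].
\]
Thus $D_m=\Gamma_m-\lambda_m(1-\rho_m)$ has $\tP$-mean zero given $\F_{a(m)}$. It is $\F_{m+1}$-measurable, so $D_m$ and $D_{m'}$ are orthogonal when $|m-m'|\ge\zeta$. Also $\|D_m\|\le C\alpha\lambda$. Hence
\[
\Big\|\sum_{m<t}D_m\Big\|^2\le C\zeta K\alpha^2\lambda^2\le C\alpha^2\epsilon .
\]
Because $\lambda_m\le\lambda\le1/2$, we also have $\Pi_t\le e^{2\Lambda}$ and
\[
\Big\|\log\Pi_t-\sum_{m<t}\lambda_m(1-\rho_m)\Big\|\le CK\lambda^2\alpha\le C\alpha\epsilon .
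\]
With (\ref{exp}), these bounds give $\|\log R_t-\log\Pi_t\|\le C\alpha\sqrt\epsilon$. By (\ref{R}),
\begin{equation}\label{RPi}
\tE|R_t-\Pi_t|\le\|R_t+\Pi_t\|\,\|\log R_t-\log\Pi_t\|\le C\alpha\sqrt\epsilon .
\end{equation}

\emph{Step 4: The boundary.} Let $B=\{S<t<X\}$ and $a=\max(0,t-\zeta)$. On $\{X>t\}\setminus B$ we have $W_t=W_t^0$. On $B$, CD gives $S\ge a$, so $W_a=W_a^0$. Therefore
\begin{align*}
\big|P^g(X>t)-\tE[R_t1(X>t)]\big|
&\le E\big[W_a^0\,|W_{a,t}-1|\,1_B\big]\\
&\quad+E\big[\,|W_t^0-W_a^0|\,1_B\big].
\end{align*}
CD also gives $P(B\mid\F_t)\le\epsilon$. By Cauchy--Schwarz given $\F_a$, Lemma A1 and $EW_a^0=\tE R_a\le C$, the first term is at most $C\alpha\sqrt\epsilon$. By (\ref{R}) and Lemma A1, the second is at most
\[
\epsilon\big\{\tE|R_t-1|+E|\tW_t-\tW_a|+\tE|R_a-1|\big\}\le C\alpha\epsilon .
\]
Together with (\ref{RPi}) and (\ref{F}), this proves (\ref{main}). $\square$

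\subsection{Proof of Corollary 2}

Define a measure on $\F_t$ by
\[
dQ=1(X>t)\prod_{m<t}(1-\lambda_m)^{-1}\,d\tP .
\]
It is the probability law obtained from $\tP$ by conditioning each covariate transition on the absence of an event. It has the same treatment kernels as $\tP$, and $Q\le e^{2\Lambda}\tP$. Moreover $F_t(\rho)=E_Q\prod_{m<t}(1-\lambda_m)^{\rho_m}$. Put
\[
J=-\sum_{m<t}(\rho_m^+-\rho_m^-)\log(1-\lambda_m)\ge0.
\]
Since $\rho_m^-\le1$,
\[
e^{-2\Lambda}E_Q(1-e^{-J})\le F_t(\rho^-)-F_t(\rho^+)\le E_QJ .
\]
Lemma A1 gives $E_QJ^2\le C\alpha^2$, which proves the upper bound.

For $\zeta-1\le m<t$, let $N_m=1/\tW_{a(m),m+1}$. Then $\rho_m^+-\rho_m^-\ge|N_m-1|$. Under $Q$, each of the $\zeta$ factors $1/\tw_j$ has conditional mean one and conditional variance $E[(\tw_j-1)^2/\tw_j\mid\F_j]\ge c\eta^2$. Thus $E_Q(N_m-1)^2\ge c\alpha^2$. Lemma A1 gives $E_Q(N_m-1)^4\le C\alpha^4$, so $E_Q|N_m-1|\ge c\alpha$ by H\"older's inequality.

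There are at least $K/4$ such months, so $E_QJ\ge c\alpha$. The Paley--Zygmund inequality gives $Q(J\ge c\alpha)\ge c$. Since $\alpha\le\alpha_0$, it follows that $E_Q(1-e^{-J})\ge c\alpha$. $\square$

\subsection{Proof of Corollary 3}

Here $\alpha$ denotes the limit of $\eta\sqrt\zeta$. Under $Q$ the $A_m$ are independent and identically distributed. The $\rho_m^\pm$ are bounded in $L^2(Q)$, and terms at least $\zeta$ months apart are independent. Hence $K^{-1}\sum_{m<t}\rho_m^\pm$ has variance $O(\zeta/K)$. For $m\ge\zeta-1$, a change of measure gives
\[
E_Q\rho_m^+=E\max_{0\le k\le\zeta}\ \prod_{j<k}\frac{e^{-\eta A_j}}{\cosh\eta},
\]
and likewise for $\rho_m^-$ with the minimum. Let $Z$ be Brownian motion on $[0,1]$ with variance $\alpha^2$ and drift $-\alpha^2/2$. By Donsker's theorem and the uniform integrability supplied by the Azuma--Hoeffding inequality, these means converge to $Ee^{\max Z}$ and $Ee^{\min Z}$. For $x>0$, the reflection principle gives
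\begin{align*}
P(\max Z>x)&=\Phi(-x/\alpha-\alpha/2)+e^{-x}\Phi(-x/\alpha+\alpha/2),\\
P(\min Z<-x)&=\Phi(-x/\alpha+\alpha/2)+e^{x}\Phi(-x/\alpha-\alpha/2).
\end{align*}
Integrating against $e^x$ and $e^{-x}$ respectively, as in the pricing of lookback options \cite{GSG}, yields $Ee^{\max Z}=h_+$ and $Ee^{\min Z}=h_-$. By bounded convergence, $F_t(\rho^\pm)\to e^{-h_\pm\Lambda\tau}$. Theorem 3 completes the proof, since $\Delta\to0$. $\square$

\begin{thebibliography}{99}

\bibitem{R08} Robins JM. Causal models for estimating the effects of weight gain on mortality. \emph{Int J Obes} 2008; 32 (Suppl 3): S15--S41. arXiv:0802.0509.

\bibitem{R86} Robins JM. A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math Modelling} 1986; 7: 1393--1512.

\bibitem{Dan} Danaei G, Robins JM, Young JG, Hu FB, Manson JE, Hern\'an MA. Weight loss and coronary heart disease: sensitivity analysis for unmeasured confounding by undiagnosed disease. \emph{Epidemiology} 2016; 27: 302--310.

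\bibitem{JYF} Joffe MM, Yang WP, Feldman HI. Selective ignorability assumptions in causal inference. \emph{Int J Biostat} 2010; 6(2).

\bibitem{Nam} Namkoong H, Keramati R, Yadlowsky S, Brunskill E. Off-policy policy evaluation for sequential decisions under unobserved confounding. 2020. arXiv:2003.05623.

\bibitem{Tan} Tan Z. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. 2023. arXiv:2308.15725.

\bibitem{SBK} Shen S, Bacak V, Kennedy EH. Sensitivity analysis for incremental effects, with application to a study of victimization \& offending. 2026. arXiv:2601.17779.

\bibitem{BK} Bonvini M, Kennedy EH. Sensitivity analysis via the proportion of unmeasured confounding. \emph{J Am Stat Assoc} 2022; 117: 1540--1550.

\bibitem{AF} Alvarez A, Ferrando SE. Sharp causal bounds for dynamic treatment regimes. 2026. arXiv:2609.06397.

\bibitem{YHR} Young JG, Hern\'an MA, Robins JM. Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. \emph{Epidemiol Methods} 2014; 3: 1--19.

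\bibitem{DWHS} D\'iaz I, Williams N, Hoffman KL, Schenck EJ. Nonparametric causal effects based on longitudinal modified treatment policies. \emph{J Am Stat Assoc} 2023; 118: 846--857.

\bibitem{Ken} Kennedy EH. Nonparametric causal effects based on incremental propensity score interventions. \emph{J Am Stat Assoc} 2019; 114: 645--656.

\bibitem{Jeu} Jeulin T. \emph{Semi-martingales et grossissement d'une filtration.} Lecture Notes in Mathematics 833. Springer, 1980.

\bibitem{DRV} Dwork C, Rothblum GN, Vadhan S. Boosting and differential privacy. \emph{Proc 51st IEEE FOCS} 2010: 51--60.

\bibitem{Dav} Davis B. On the integrability of the martingale square function. \emph{Israel J Math} 1970; 8: 187--190.

\bibitem{Gar} Garsia AM. \emph{Martingale Inequalities: Seminar Notes on Recent Progress.} Benjamin, 1973.

\bibitem{GSG} Goldman MB, Sosin HB, Gatto MA. Path dependent options: ``buy at the low, sell at the high''. \emph{J Finance} 1979; 34: 1111--1127.

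\end{thebibliography}

\end{document}
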